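# Retrieval beyond the SCSNA Capacity in Autocorrelation Associative Memory and in Bidirectional Associative Memory with Very Unequal Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-consistent signal-to-noise analysis (SCSNA) predicts the capacity and the retrieval overlap of Hebbian associative memories. For random binary patterns and sign outputs, we prove that both predictions are strictly too low in two cases. The first is autocorrelation associative memory (the Hopfield model), whose predicted capacity is 0.1379. The second is bidirectional associative memory (BAM) with one layer larger than the other by a sufficiently large constant factor, depending on the loading rate. Up to a loading rate strictly above the predicted capacity, every pattern has, with high probability, an exact fixed point nearby, protected by an extensive energy barrier. Synchronous retrieval from a sufficiently accurate random key also stays above the predicted overlap at every fixed time as $N\to\infty$. For BAM with arbitrary layer sizes we give an explicit sufficient condition for retrieval at every fixed time. For equal layers it holds up to 0.194, whereas SCSNA predicts 0.1998.

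## I. Introduction

An associative memory stores patterns in its connections and recovers them from imperfect keys. Autocorrelation associative memory (AAM) [1] stores single patterns in one layer. BAM [2] stores pairs in two layers that are updated in turn.

The accepted capacities of these models come from statistical mechanics. For AAM, replica symmetry [3] and SCSNA [4] give $0.1379N$. For BAM with equal layers, Tanaka *et al.* obtained $0.1998N$ [5]. When one layer is much larger, the prediction tends to 0.497 times the size of the smaller layer [6]. Shouno, Kido and Okada [7] derived the SCSNA equations of BAM. They also adapted statistical neurodynamics [8] to BAM and described retrieval as a relaxation towards the SCSNA solution. This leaves the question of how that solution is related to the actual network.

Rigorous results have stayed below these values. For AAM, retrieval states were shown to exist up to loading rates 0.056, 0.071 and 0.08 by Newman, Loukianova and Talagrand [9], and up to 0.113 by Feng, Shcherbina and Tirozzi [10]. Replica symmetry breaking predicts about 0.13819 [11]. Stojnic [12] recovered this value from his lifted random duality theory, after passing to Gaussian patterns and evaluating the first levels numerically. The limiting free energy of AAM was recently determined [13], but the retrieval states near capacity are expected to be only metastable. We use neither of these two theories.

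In this paper we prove that SCSNA is a strict lower bound for AAM and for BAM with very unequal layers. Theorem 1 concerns exact fixed points. Theorem 2 concerns retrieval from accurate random keys at every fixed time, and also gives a bound for arbitrary layer sizes.

The main idea is as follows. Once the reaction of the network is included, the state of a unit depends on many correlated noises. This dependence is complicated, but it is monotone and odd. Gaussian isoperimetry then implies that the unit errs no more often than it would under one Gaussian noise, which is what SCSNA assumes.

Section II defines the models. Section III treats the equilibrium state and Section IV the retrieval process. Section V compares the results with SCSNA. Three lemmas are proved in the appendices.

## II. Formulation

BAM has layers of $n=cN$ and $\tilde n=\tilde cN$ units. It stores $p$ pairs $(\xi^\mu,\tilde\xi^\mu)$ with independent uniform components $\pm1$, where $p/N\to\alpha>0$. The weights and updates are
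$$
J_{ij}=\frac1N\sum_{\mu}\xi_i^\mu\tilde\xi_j^\mu,\qquad
\tilde x^{2t+1}=\operatorname{sgn}(J^{\mathsf T}x^{2t}),\qquad
x^{2t+2}=\operatorname{sgn}(J\tilde x^{2t+1}).
$$
AAM has one layer, $c=1$, weights $J_{ij}=N^{-1}\sum_\mu\xi_i^\mu\xi_j^\mu$ for $i\ne j$, $J_{ii}=0$, and update $x^{t+1}=\operatorname{sgn}(Jx^t)$. A unit with zero field keeps its state.

We change the signs of the units so that all components of the target are $+1$. The other patterns form matrices $X$ and $Y$ of independent signs, with $p-1$ columns. The overlap and the crosstalk vector of the first layer are
$$
m(x)=\frac1n\sum_i x_i,\qquad u(x)=\frac1nX^{\mathsf T}x,
$$
and $\tilde m,\tilde u$ are defined likewise from $Y$. Up to positive factors, the fields of BAM are $m+Yu$ and $\tilde m+X\tilde u$. The field of AAM is $m+Xu-(p/N)x$. In the auxiliary *Gaussian model*, $X$ and $Y$ have standard Gaussian entries.

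Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put
$$
a=\sqrt{\alpha/c},\quad \tilde a=\sqrt{\alpha/\tilde c},\quad
\mathsf m(y)=2\Phi(y)-1,\quad \mathsf w(y)=2\varphi(y),\quad T=\mathsf m/\mathsf w .
$$
For a standard Gaussian $z$ we have $E|y+z|=y\,\mathsf m(y)+\mathsf w(y)$. Hence, for any random variable $x\in[-1,1]$ and $y>0$,
$$
Ex\ge\mathsf m(y)\quad\Longrightarrow\quad |E\,xz|\le \mathsf w(y). \tag{1}
$$

An event has *overwhelming probability* if its complement is exponentially small in $N$. We use three standard facts [14].

- **Isoperimetry.** If a set has standard Gaussian measure at least $1/2$, its open $y$-neighborhood has measure at least $\Phi(y)$.
- **Concentration.** A convex 1-Lipschitz function of independent signs, or of standard Gaussians, deviates from its mean by $t$ with probability at most $Ce^{-t^2/C}$.
- **Operator norm.** For a constant $L=L(a)$, $\|X\|\le L\sqrt n$ with overwhelming probability. On this event $|u(x)|\le L$ for all $x$.

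## III. Equilibrium state analysis

For sign outputs, with the usual Maxwell rule, the SCSNA equations of [7] become, in our normalization,
$$
\begin{gathered}
m=\mathsf m(y),\quad \tilde m=\mathsf m(\tilde y),\quad
y=\frac{\tilde m}{\tilde\sigma},\quad \tilde y=\frac m\sigma,\quad
U=\frac{\mathsf w(y)}{\tilde\sigma},\quad \tilde U=\frac{\mathsf w(\tilde y)}{\sigma},\\
\sigma^2=\frac{a^2+U^2\tilde a^2}{(1-U\tilde U)^2},\qquad
\tilde\sigma^2=\frac{\tilde a^2+\tilde U^2a^2}{(1-U\tilde U)^2}.
\end{gathered}\tag{2}
$$
The SCSNA capacity $\alpha_c(c,\tilde c)$ is the supremum of the $\alpha$ for which there is a solution with $y,\tilde y>0$.

In the rest of this section $c=1$. The SCSNA equation of AAM and the limit $\tilde c\to\infty$ of (2) have the common form
$$
a=A(r):=\frac{\mathsf m(S(r))}{r}-\mathsf w(S(r)),\qquad
S(r)=\begin{cases}r&\text{(AAM)},\\ T(r)&\text{(BAM)}.\end{cases}
$$
The function $A$ tends to zero at $0$ and at $\infty$. The predicted capacity $\alpha_*=(\max A)^2$ is approximately 0.1379 for AAM and 0.497 for BAM.

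Let $r_+$ be the largest solution of $A(r)=\min(a,\sqrt{\alpha_*})$, and put
$$
y_+=S(r_+),\qquad m_+=\mathsf m(y_+),\qquad w_+=\mathsf w(y_+).
$$
Thus $m_+$ is the predicted retrieval overlap when $\alpha\le\alpha_*$, and the predicted overlap at capacity otherwise. Define
$$
\mathcal X=\{x\in\{\pm1\}^n: m(x)\ge m_+\},\qquad
\mathcal E(x)=\begin{cases}\sqrt{m(x)^2+|u(x)|^2}&\text{(AAM)},\\[2pt]
\tilde n^{-1}\sum_j|m(x)+Y_j\cdot u(x)|&\text{(BAM)}.\end{cases}
$$
For AAM, $x^{\mathsf T}Jx=N\mathcal E(x)^2-p$. For BAM, $\max_{\tilde x}x^{\mathsf T}J\tilde x=\tilde n\,\mathcal E(x)$. A gap of order one in $\mathcal E$ is therefore an extensive energy barrier.

**Theorem 1.** *Consider AAM, or BAM with $c=1$. There is $\alpha^\dagger>\alpha_*$ with the following property. For each $0<\alpha\le\alpha^\dagger$ there are $\eta>0$ and $C<\infty$ such that, provided $\tilde c\ge C$ in the case of BAM,*
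$$
\max_{x\in\mathcal X}\mathcal E(x)\ \ge\ \eta+\max_{m_+\le m(x)\le m_++\eta}\mathcal E(x) \tag{3}
$$
*with overwhelming probability, simultaneously for all choices of the target. Every maximizer on the left has $m>m_++\eta$ and is an exact fixed point. For BAM, it forms a fixed point together with its response $\tilde x$, and $\tilde m\ge0.1$.*

The proof uses four lemmas. The first is elementary and is proved in Appendix A. Put $\lambda=1$ for AAM, $\lambda=\pi/2$ for BAM, and $\theta=\pi\lambda/2$.

**Lemma 1.** *For every $\alpha>0$ we have $y_+>2$, $r_+>1.2$ and*
$$
\theta w_+(a+w_+)<a(am_+-w_+). \tag{4}
$$

The second lemma bounds the noise and is proved in Appendix B. Without $\varepsilon$ it is the usual consequence of Slepian's inequality, as in [12].

**Lemma 2.** *Let $y>0$ and let $I\subset(0,\infty)$ be compact. There is $\varepsilon>0$ such that, in the Gaussian model with any $a\in I$, with probability tending to one,*
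$$
y\,m(x)+|u(x)|\le y\,\mathsf m(y)+\mathsf w(y)+a-\varepsilon\qquad\text{for all }x\in[-1,1]^n .
$$

Note that $a+w_+=m_+/r_++\max(0,a-\sqrt{\alpha_*})$, and that $y_+$ is constant for $\alpha\ge\alpha_*$. Lemma 2 therefore provides $\alpha^\dagger>\alpha_*$ such that, for each $\alpha\le\alpha^\dagger$, some $0<\sigma_*<m_+/r_+$ satisfies
$$
y_+m(x)+|u(x)|\le y_+m_++\sigma_*\qquad\text{for all }x\in[-1,1]^n \tag{5}
$$
in the Gaussian model, with probability tending to one. This fixes $\alpha^\dagger$.

The third lemma bounds the signal. In the Gaussian model define
$$
M(y)=E\max_{x\in\mathcal X}\,[\,y\,m(x)+|u(x)|\,].
$$

**Lemma 3.** *For $0<y_1<y_2$ and every $n$, $\;M(y_2)-M(y_1)\ge(y_2-y_1)\,\mathsf m(y_1)$.*

*Proof.* After multiplication by $n$, the maximum equals $\max\sum_jx_j(y+X_j\cdot v)$ over $x\in\mathcal X$ and $|v|\le1$. Fix $i$, condition on the other rows, and set
$$
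F_\pm(g)=\max_{x\in\mathcal X,\ x_i=\pm1,\ |v|\le1}\Big[\sum_{j\ne i}x_j(y+X_j\cdot v)+g\cdot v\Big].
$$
We may assume that $x_i=-1$ is possible, since otherwise the bound below is trivial. Both functions are 1-Lipschitz. Changing $x_i$ to $+1$ preserves $\mathcal X$, so $F_+\ge F_-$. Hence
$$
\tau(g)=\tfrac12\,[F_+(g)-F_-(-g)]
$$
is 1-Lipschitz and satisfies $\tau(g)+\tau(-g)\ge0$. In particular $P(\tau(X_i)\ge0)\ge1/2$.

Every maximizer has $x_i=+1$ when $y+\tau(X_i)>0$. By isoperimetry this has probability at least $\Phi(y)$. So the expected overlap of a maximizer is at least $\mathsf m(y)$. This expectation equals $M'(y)$ for almost every $y$, and we integrate. ∎

The last lemma returns to binary patterns and is proved in Appendix C. States that overlap appreciably with other patterns are sensitive to the pattern distribution. We therefore separate the large components of $u$:
$$
\underline\sigma(x)^2=\sum_{|u_\mu|\le n^{-1/10}}u_\mu^2,\qquad
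\overline\sigma(x)^2=|u|^2+(\lambda-1)\sum_{|u_\mu|>n^{-2/5}}u_\mu^2 .
$$

**Lemma 4.** *For binary patterns and fixed $y,\varepsilon>0$, with overwhelming probability,*
$$
M(y)-\varepsilon\le\max_{\mathcal X}\,[y\,m+\underline\sigma]\le\max_{\mathcal X}\,[y\,m+\overline\sigma]\le M(y)+\varepsilon .
$$

*Proof of Theorem 1.* Let $\Lambda(m,\sigma)$ be $\sqrt{m^2+\sigma^2}$ for AAM and $E|m+\sigma z|$ for BAM. In both cases $\Lambda$ is convex, and
$$
\Lambda_m/\Lambda_\sigma=S(m/\sigma),\qquad 0\le\Lambda_\sigma\le1,\qquad \Lambda_m\ge\tfrac12\ \text{ when } m\ge\sigma .
$$
We first show that, for any $\varepsilon>0$ and sufficiently large $\tilde c$, with overwhelming probability,
$$
\Lambda(m,\underline\sigma)-\varepsilon\le\mathcal E\le\Lambda(m,\overline\sigma)+\varepsilon\qquad\text{for all }x. \tag{6}
$$
This is immediate for AAM. For BAM and fixed $|m|\le1$, $|u|\le L$, the average $\tilde n^{-1}\sum_j|m+Y_j\cdot u|$ concentrates with exponent proportional to $\tilde n$. It is Lipschitz in $(m,u)$ by the operator norm bound. A net of fixed mesh has $e^{O(p)}$ points. So for large $\tilde c$ the average is uniformly within $\varepsilon/2$ of $E|m+Y_1\cdot u|$.

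By Jensen's inequality, deleting the large components of $u$ can only decrease this expectation. Replacing their signs by $\sqrt{\pi/2}$ times standard Gaussians can only increase it. The central limit theorem applies uniformly to the remaining small components. This proves (6).

Choose $\sigma_*<\sigma_1<m_+/r_+$. Then choose
$$
y_+<y_1<y_2<y_3:=S(m_+/\sigma_1),\qquad d:=\mathsf m(y_1)-m_+>0 .
$$
Apply Lemma 4 at $y_+,y_1,y_2$, with $\varepsilon$ small. By (5) and concentration, $M(y_+)\le y_+m_++\sigma_*+o(1)$. Hence $\overline\sigma\le\sigma_1$ on $\mathcal X$.

Let $x'$ maximize $y_2m+\underline\sigma$ on $\mathcal X$. Lemma 4 gives
$$
(y_2-y_1)\,m(x')\ge M(y_2)-M(y_1)-2\varepsilon,
$$
so $m(x')\ge m_++2d/3$ by Lemma 3.

Now take any $x\in\mathcal X$ with $m(x)\le m_++d/3$. Then
$$
m(x')-m(x)\ge d/3,\qquad
\underline\sigma(x')-\overline\sigma(x)\ge-y_2\,[m(x')-m(x)]-2\varepsilon .
$$
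At the point $(m(x),\overline\sigma(x))$ we have $\Lambda_m\ge y_3\Lambda_\sigma$ and $\Lambda_m\ge1/2$. Convexity and (6) yield
$$
\mathcal E(x')-\mathcal E(x)\ge\frac d6\Big(1-\frac{y_2}{y_3}\Big)-4\varepsilon .
$$
For small $\varepsilon$ this proves (3). A union bound covers all $p$ targets.

A maximizer has $m>m_++\eta$, so all its single-flip neighbors lie in $\mathcal X$. No single flip in either layer can therefore increase $x^{\mathsf T}Jx$, or $x^{\mathsf T}J\tilde x$. This is the fixed-point condition.

For BAM, the uniform approximation above also gives $m-\varepsilon\le\mathcal E\le m\tilde m+|u|+\varepsilon$. Since $|u|\le\sigma_1<m/1.2$, we get $\tilde m\ge0.1$. ∎

## IV. Retrieval process

The key $x^0$ has independent components of mean $m_0$, independent of $X$ and $Y$. We write $m^t$ for the overlap of the layer updated at time $t$.

**Theorem 2.** *Each conclusion below holds for every fixed $t$ with probability tending to one as $N\to\infty$. No constant depends on $t$.*

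*(a) Consider AAM, or BAM with $c=1$ and $\tilde c\ge C(\alpha)$. If $\alpha\le\alpha^\dagger$ and $m_0>m_+$, there is $\eta>0$ such that the first layer satisfies $m^t\ge m_++\eta$. The second layer of BAM satisfies $m^t\ge\mathsf m(r_+)+\eta$.*

*(b) For AAM, if $\sqrt\alpha<A(y)$ and $m_0>\mathsf m(y)$, then $m^t\ge\mathsf m(y)$.*

*(c) For BAM with any $c,\tilde c>0$, take $y,\tilde y>0$. Write $m,w$ for $\mathsf m(y),\mathsf w(y)$, and $\tilde m,\tilde w$ for $\mathsf m(\tilde y),\mathsf w(\tilde y)$. Suppose that $m_0>m$ and*
$$
a^2+w^2+\frac{2aw\tilde w}{\sqrt{\tilde w^2+\tilde a^2\tilde m^2}}<\frac{m^2}{\tilde y^2},\qquad
\tilde a^2+\tilde w^2+\frac{2\tilde aw\tilde w}{\sqrt{w^2+a^2m^2}}<\frac{\tilde m^2}{y^2}. \tag{7}
$$
*Then $m^t\ge m$ for even $t$ and $m^t\ge\tilde m$ for odd $t$.*

We first replace the sign by a smooth, odd, nondecreasing function $F_\delta$ that equals it outside $[-\delta,\delta]$. It acts on the normalized fields of Section II.

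**Evolution equations.** Write $s\sim t$ if the times $s$ and $t$ belong to the same layer. Let $a_t$ be $a$ or $\tilde a$ according to the layer of $t$. The limit is described by one representative unit in each layer.

We regard the state $x_t$ of this unit as an element of $L^2(\Omega_1)\oplus L^2(\Omega_2)$, lying in the summand of its layer. AAM has only the first summand. Starting from a sign $x_0$ of mean $m_0$, define recursively
$$
\begin{gathered}
m_t=Ex_t,\qquad U_{ts}=E\frac{\partial x_t}{\partial z_s},\qquad R=(1-U)^{-1},\\
b_t=\sum_{s<t}U_{ts}u_s,\qquad u_t=a_tx_t+b_t=\sum_{s\le t}R_{ts}a_sx_s,\\
h_t=m_t+z_t+\sum_{s<t,\ s\sim t+1}a_s^2R_{ts}x_s,\qquad x_{t+1}=F_\delta(h_t).
\end{gathered}\tag{8}
$$
The noises $z_t$ acting on a given layer are centered Gaussian, independent of $x_0$, with covariances $\langle u_s,u_t\rangle$. The derivatives hold the deterministic coefficients fixed. The matrix $U$ is strictly lower triangular, and $U_{ts}=0$ unless $s+1\sim t$.

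For AAM such equations go back to [15]. The sum in $h_t$ is the self-reaction of the unit, which the evolution equations of [7] omit.

We use the following case of the state evolution theorem for first order methods [16, Definition 2.3 and Theorem 2.4]:

> For fixed $\delta$ and $t$, and for binary or Gaussian $X,Y$, the empirical law of the fields converges in probability to the law of $h_t$. The overlap and the norm of the crosstalk vector converge in probability to $m_t$ and $\|u_t\|$.

That theorem allows a symmetric matrix with independent centered sub-Gaussian entries of arbitrary variances, and coordinatewise maps with three bounded derivatives. We apply it to the matrix whose only nonzero blocks are $X/\sqrt N$, $Y/\sqrt N$ and their transposes. The empirical overlaps in the updates can be replaced successively by their limits, since $F_\delta$ is Lipschitz and the matrix has bounded norm.

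**Monotonicity.** All $U_{ts}$ and $R_{ts}$ are nonnegative. Indeed, suppose that this holds through time $t$. By (8), $h_t$ and $x_{t+1}$ are then nondecreasing functions of $x_0$ and of the variables $m_s+z_s$. Thus $U_{t+1,s}\ge0$, and the next row of $R=1+U+U^2+\cdots$ is nonnegative. These functions are also jointly odd in their arguments.

**Lemma 5.** *Suppose that $m_s>0$ for all $s\le t$. Then*
$$
P(|h_t|\le\rho)\le\frac{\rho}{a_tm_t}\qquad(\rho>0). \tag{9}
$$
*Suppose also that $m_s\ge y'\|u_s\|$ for all $s\le t$ with $s\sim t$, where $y'>0$. If $t+1\sim0$, suppose that $m_0\ge\mathsf m(y')$. Then*
$$
m_{t+1}\ge\mathsf m(y')-\frac{2\delta}{a_tm_t}. \tag{10}
$$

*Proof.* Let $e$ be the constant function 1 in the summand of the layer of $t$. Represent $z_s=g\cdot u_s$, where $g$ is standard Gaussian on a finite-dimensional space containing $e$ and all the $u_s$.

Positivity gives $\langle u_s,e\rangle\ge0$ and $\langle u_t,e\rangle\ge a_tm_t$. So $h_t$ increases at rate at least $a_tm_t$ when $g$ moves along $e$. This proves (9).

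If $t+1\sim0$, write $x_0=\operatorname{sgn}(1+z'/y_0)$. Here $z'$ is one more coordinate of $g$, and $y_0\in[y',\infty]$ satisfies $\mathsf m(y_0)=m_0$. In all cases,
$$
h_t=f\big((\nu_j+v_j\cdot g)_j\big),\qquad \nu_j\ge y'|v_j|,
$$
where $f$ is odd and nondecreasing.

By oddness, the set $B=\{g:f((v_j\cdot g)_j)\ge0\}$ has measure at least $1/2$. If $g'\in B$ and $|g-g'|<y'$, then $\nu_j+v_j\cdot g\ge v_j\cdot g'$ for every $j$. Hence $h_t\ge0$ on the $y'$-neighborhood of $B$, and isoperimetry gives $P(h_t\ge0)\ge\Phi(y')$. Together with (9), this proves (10). ∎

The number of earlier times does not appear in (10). This is why the bound can be iterated indefinitely.

*Proof of Theorem 2.* Gaussian integration by parts gives $\langle b_t,v\rangle=E[x_t\,g\cdot v]$. By (1),
$$
m_t\ge\mathsf m(y)\quad\Longrightarrow\quad\|b_t\|\le\mathsf w(y),\qquad \|u_t\|\le a_t+\mathsf w(y). \tag{11}
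$$
In each case we prove the overlap bounds for (8) by induction, for all sufficiently small $\delta$.

*(b)* Choose $y'$ with $y<y'<\mathsf m(y)/(a+\mathsf w(y))$ and $\mathsf m(y')\le m_0$. If $m_s\ge\mathsf m(y)$ for $s\le t$, then (11) and Lemma 5 give $m_{t+1}\ge\mathsf m(y')-O(\delta)>\mathsf m(y)$.

*(a)* Equations (8) also describe the Gaussian model. So (5) implies $\|u_s\|\le\sigma_*$ at each first-layer time with $m_s\ge m_+$. For AAM we argue as in (b), with $y_+<y'<m_+/\sigma_*$.

For BAM, choose $r_+<r'<m_+/\sigma_*$ and $y_+<y''<T(r')$. Take $\tilde c$ so large that $\mathsf m(r')/(\tilde a+\mathsf w(r'))\ge y''$. Choose $y'\in(y_+,y'']$ with $\mathsf m(y')\le m_0$.

Assume $m_s\ge m_+$ at even times and $m_s\ge\mathsf m(r')$ at odd times. Lemma 5 bounds the next odd overlap below by $\mathsf m(m_+/\sigma_*)-O(\delta)$. With (11), it bounds the next even overlap below by $\mathsf m(y')-O(\delta)$. Both bounds close the induction with a margin.

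*(c)* Assume the asserted bounds through time $t$. Denote the two components of a vector by superscripts $(1)$ and $(2)$. For odd $s\le t$, (11) and positivity give $\|u_s^{(1)}\|\le\tilde w$ and $Eu_s^{(2)}\ge\tilde a\tilde m$. Thus $u_s$ lies in the convex cone
$$
\big\{v:\ \tilde a\tilde m\,\|v^{(1)}\|\le\tilde w\,Ev^{(2)}\big\}.
$$
For even $s$, the vector $b_s$ is a nonnegative combination of such vectors, so it lies in the same cone. Since $Eb_s^{(2)}\le\|b_s^{(2)}\|$ and $\|b_s\|\le w$,
$$
\|b_s^{(1)}\|\le\frac{w\tilde w}{\sqrt{\tilde w^2+\tilde a^2\tilde m^2}} .
$$
Therefore $\|u_s\|^2\le a^2+w^2+2a\|b_s^{(1)}\|$ is at most the first left side in (7). The same argument bounds the odd times by the second left side. The inequalities (7) are strict, so Lemma 5 applies with parameters strictly above $\tilde y$ and $y$. This closes the induction with a margin.

It remains to remove the smoothing. Run the smooth network and the sign network with the same patterns and key. Let $d_t$ be the root mean square difference of their states. Their fields differ by at most $C'd_t$ in root mean square.

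For $\rho\ge\delta$, the next states agree wherever the smooth field exceeds $\rho$ in absolute value and the fields differ by less than $\rho$. By (9),
$$
d_{t+1}^2\le C''\big(\rho+d_t^2/\rho^2\big)+o_P(1),\qquad d_0=0 .
$$
By induction, $d_t\to0$ in probability for each fixed $t$ when first $N\to\infty$ and then $\delta\to0$. The margins obtained above do not vanish in this limit, and the theorem follows. ∎

## V. Result

We now compare the theorems with SCSNA.

**AAM.** Fixed points near all the patterns exist beyond the predicted capacity $0.1379\ldots$. At every $\alpha\le\alpha_*$ their overlap exceeds the SCSNA value. By Theorem 2(a), the infinite network started at the pattern does not relax to the SCSNA overlap. Theorem 2(b) gives a meaning to the unstable SCSNA branch. If the key lies above it and $\alpha<\alpha_*$, then the overlap of the infinite network never falls below $\min(m_0,m_+)$.

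**BAM with very unequal layers.** We must compare with (2) at finite $\tilde c$. Take a solution with $c=1$, and put $\tilde w=\mathsf w(\tilde y)$ and $D=1-U\tilde U$. We have $D>0$ because $U\tilde U=y\tilde y/(T(y)T(\tilde y))<1$.

The vectors $v=(a,U\tilde a)/D$ and $\tilde v=(\tilde Ua,\tilde a)/D$ have norms $\sigma$ and $\tilde\sigma$. They satisfy $\tilde v=(0,\tilde a)+\tilde Uv$. Hence
$$
\tilde w\le\tilde\sigma\le\tilde w+\tilde a,\qquad y\le T(\tilde y),
$$
and consequently
$$
a\le\sigma D=\frac{\mathsf m(y)}{\tilde y}-\frac{\mathsf w(y)\tilde w}{\tilde\sigma}\le A(\tilde y)+\frac{\tilde a}{\tilde w+\tilde a}.
$$
In particular $a$ is bounded and $\tilde y\le1/a$. As $\tilde c\to\infty$, the last term tends to zero uniformly for $a$ bounded away from zero. Therefore
$$
\limsup_{\tilde c\to\infty}\alpha_c(1,\tilde c)\le\alpha_*<\alpha^\dagger .
$$
At fixed $\alpha\le\alpha_*$, the same inequality shows that every limit of SCSNA overlaps $m$ is at most $m_+$. The margins $\eta$ in Theorems 1 and 2(a) do not depend on $\tilde c$. So, for sufficiently large $\tilde c$, SCSNA strictly underestimates both the capacity and the overlap of the smaller layer.

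**BAM with equal layers.** Put $c=\tilde c=1$ and $y=\tilde y=1.9$. Then $m=0.942567$ and $w=0.131232$ to six places. At $\alpha=0.194$, each left side of (7) is below $0.24607$ and each right side is above $0.24610$. The left sides increase with $\alpha$.

Hence, for every $\alpha\le0.194$ and every random key with $m_0\ge0.943$, both layers keep overlap above $0.942$ at every fixed time as $N\to\infty$. This covers 97% of the range predicted in [5,7].

## VI. Conclusion

For AAM and for BAM with sufficiently unequal layers, each half of SCSNA becomes a rigorous inequality. Isoperimetry shows that the signal is at least the predicted one, and Gaussian comparison shows that the noise is strictly smaller. Retrieval states therefore persist beyond the predicted capacity.

Three questions remain open. We have not computed the excess $\alpha^\dagger-\alpha_*$ or proved an upper bound on the capacity. Theorem 2 takes $N\to\infty$ before $t\to\infty$, so it does not identify the final state of a finite network. For equal layers we proved only the dynamical statement, and it does not cover the interval from 0.194 to 0.1998.

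## Appendix A: Location of the SCSNA solution

We prove Lemma 1. The identity $T'=1+yT$ gives $T(y)=y+y^3/3+y^5/15+\cdots$. So $T(y)/y$ and $(T(y)/y-1)/y^2$ are increasing. The values
$$
T(1.2)=1.98\ldots,\qquad T(1.25)=2.15\ldots,\qquad T(2)=8.83\ldots
$$
show that $T(y)<y(1+y^2)$ for $0<y\le2$, and $T(y)\le y(1+y^2/2)$ for $0<y\le1.25$.

We claim that $A'(r)>0$ whenever $S(r)\le2$. For AAM this follows from $r^2A'=\mathsf w(r)[r(1+r^2)-T(r)]$. For BAM,
$$
r^2A'=\mathsf w(S)\,[\,r(1+rS)^2-T(S)\,].
$$
Here $r<1.25$, so $k=S/r$ satisfies $r^2\ge2(k-1)$. Hence $2+kr^2-k^2\ge1$, and
$$
r(1+rS)^2-S(1+S^2)=r\,[\,1-k+kr^2(2+kr^2-k^2)\,]>0 .
$$
This proves the claim. It follows that $y_+>2$, $r_+>1.2$ and $m_+>0.95$.

Put $t=w_+/a$ and $V=r_+/T(y_+)$. Since $a\ge A(r_+)$, we have $t\le V/(1-V)$. For AAM, $V<2/T(2)<0.227$, so $t<0.3$. For BAM, $r_+/y_+<0.61$ gives $V<0.139$, so $t<0.17$. In both cases $\theta t(1+t)+t<0.92<m_+$, which is (4). ∎

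## Appendix B: Strict bound on the crosstalk noise

We prove Lemma 2. We condition on finitely many iteration steps, following Bolthausen [17]. We then use Slepian's inequality at the large deviation scale, as in Stojnic's lifting [18]. The gain comes from the de Almeida–Thouless instability, which Toninelli [19] exploited for the Sherrington–Kirkpatrick model.

Here $p$ denotes the number of columns. By convexity it suffices to bound
$$
Z(x,v)=y\,m(x)+x^{\mathsf T}Xv/n
$$
for $x\in\{\pm1\}^n$ and $|v|=1$. Put $Z_0=E|y+z|+a$. All constants below can be chosen uniformly for $a\in I$.

**Conditioning.** Let $\Psi(q)=E\operatorname{sgn}(y+z)\operatorname{sgn}(y+z')$, where $z,z'$ are standard Gaussians with correlation $q$. This function is strictly increasing on $[0,1]$, and $\Psi(0)>0$. Near 1, $1-\Psi(q)$ is of order $\sqrt{1-q}$. Therefore the sequence $q_0=0$, $q_{j+1}=\Psi(q_j)$ increases strictly to a limit below 1.

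Fix $k$, to be chosen later, and put $\Delta=1-q_k$. Define a unit vector $\rho\in\mathbb R^{k+1}$ by $\rho_j=\sqrt{q_j-q_{j-1}}$ for $j\le k$ and $\rho_{k+1}=\sqrt\Delta$. Take independent standard Gaussian vectors $g_j\in\mathbb R^n$ and $h_j\in\mathbb R^p$ for $j\le k+1$. Componentwise, define
$$
s_0=0,\qquad s_j=E\Big[\operatorname{sgn}\Big(y+\sum_{l\le k+1}\rho_lg_l\Big)\,\Big|\,g_1,\dots,g_{j-1}\Big].
$$
Each component has orthogonal increments and second moment $q_j$.

Apply Gram–Schmidt to $s_1,\dots,s_k$ and to $h_1,\dots,h_k$, obtaining $e_j$ and $f_j$. The law of large numbers gives, in Euclidean norm,
$$
e_j=\frac{s_j-s_{j-1}}{\rho_j\sqrt n}+o_P(1),\qquad f_j=\frac{h_j}{\sqrt p}+o_P(1).
$$
Let $P_j$ and $Q_j$ project orthogonally to the first $j$ vectors of the respective families. Revealing a Gaussian matrix successively along $e_1,f_1,e_2,f_2,\dots$ shows that we may take
$$
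X=\sum_{j\le k}e_j(Q_{j-1}h_j)^{\mathsf T}+\sum_{j\le k}(P_jg_j)f_j^{\mathsf T}+P_kX'Q_k,
$$
where $X'$ is an independent Gaussian matrix.

For $j\le k$ put $\beta_j=e_j\cdot x/\sqrt n$ and $\gamma_j=f_j\cdot v$. Complete these to unit vectors by $\beta_{k+1}=|P_kx|/\sqrt n$ and $\gamma_{k+1}=|Q_kv|$. The vectors $g_j-P_jg_j$ and $h_j-Q_{j-1}h_j$ have norm $O_P(1)$. So, uniformly in $(x,v)$, $Z=Z'+o_P(1)$, where
$$
Z'=\ell+\frac1n(P_kx)^{\mathsf T}X'Q_kv,\qquad
\ell=y\,m(x)+\sum_{j\le k}\Big(\frac{\gamma_j\,g_j\cdot x}{n}+\frac{\beta_j\,h_j\cdot v}{\sqrt n}\Big).
$$

Condition on $\mathcal F=\sigma(g_j,h_j:j\le k)$, and let $z$ be a further independent standard Gaussian. Consider the two processes
$$
Z'+\frac{\beta_{k+1}\gamma_{k+1}z}{\sqrt n}\qquad\text{and}\qquad
W=\ell+\frac{\gamma_{k+1}\,g_{k+1}\cdot P_kx}{n}+\frac{\beta_{k+1}\,h_{k+1}\cdot Q_kv}{\sqrt n}. \tag{12}
$$
They have equal means and variances. The difference of their covariances is
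$$
n^{-2}\big(|P_kx||P_kx'|-P_kx\cdot P_kx'\big)\big(|Q_kv||Q_kv'|-Q_kv\cdot Q_kv'\big)\ge0 .
$$
By Slepian's inequality [14], the maximum of the first process over any $\mathcal F$-measurable set is stochastically at most that of $W$.

Call a pair $(x,v)$ *near* if $|\beta-\rho|+|\gamma-\rho|\le\eta$, and *far* otherwise.

**Far pairs.** Uniformly in $(x,v)$,
$$
W=\frac1n\,x\cdot\Big(y+\sum_{j\le k+1}\gamma_jg_j\Big)+\frac1{\sqrt n}\,v\cdot\sum_{j\le k+1}\beta_jh_j+o_P(1).
$$
By the uniform law of large numbers in dimension $k+1$, the two terms are at most $E|y+z|+o_P(1)$ and $a+o_P(1)$.

Suppose that $W\ge Z_0-\varepsilon$, so that both terms are nearly maximal. Then $x$ agrees with $\operatorname{sgn}(y+\sum\gamma_jg_j)$ outside a fraction $O(\sqrt\varepsilon)$ of the units. Also $v$ is within $O(\sqrt\varepsilon)$ of $\sum\beta_jh_j/\sqrt p$. Up to errors vanishing with $\varepsilon$, it follows for $j\le k$ that
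$$
\gamma_j=\beta_j,\qquad
\beta_j=\rho_j^{-1}E\Big[(s_j-s_{j-1})\operatorname{sgn}\Big(y+\sum_l\gamma_lg_l\Big)\Big],
$$
where the expectation is for one component, with $\gamma$ held fixed.

Since $|\gamma|=1$, the last expression is a continuous function of $\gamma_1,\dots,\gamma_{j-1}$ alone. It equals $\rho_j$ at $(\rho_1,\dots,\rho_{j-1})$. Induction on $j$ forces $\beta$ and $\gamma$ to be close to $\rho$.

Hence, for each $\eta>0$, there is $\varepsilon>0$ such that $W\le Z_0-\varepsilon$ on all far pairs, with probability tending to one. By (12) the same holds for $Z'$, with $\varepsilon/2$.

**Near pairs.** Write
$$
g=g_{k+1},\quad h=h_{k+1},\quad \zeta=y+\sum_{j\le k}\rho_jg_j,\quad \omega=\sum_{j\le k}\rho_jh_j .
$$
Outside an event of probability $e^{-c_0n}$, we have $|g|\le2\sqrt n$ and $|h|\le2\sqrt p$. For near pairs we may then replace $\beta,\gamma$ by $\rho$, $P_kx$ by $x-s_k$, and $Q_kv$ by $v-\omega/\sqrt p$. The cost is $C\eta+o_P(1)$, where the last term depends only on $\mathcal F$.

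Now maximize freely over $x$ and $v$, and use $|f|\le(|f|^2+p)/(2\sqrt p)$ with $f=\omega+\sqrt\Delta\,h$. This gives $W\le B+C\eta+o_P(1)$, where
$$
B=\frac1n\sum_i\Big(|\zeta_i+\sqrt\Delta\,g_i|-\sqrt\Delta\,g_is_{k,i}\Big)+\frac{p+|\omega|^2+\Delta|h|^2}{2\sqrt{np}} .
$$
Given $\mathcal F$, this is a sum of independent terms. Its mean tends to $Z_0$. Its variance multiplied by $n$ tends to $V_1+\Delta^2/2$, where $V_1$ comes from the first sum.

To bound $V_1$, expand $\operatorname{sgn}(\zeta_i+\sqrt\Delta\,g_i)=\sum_jc_jH_j(g_i)$ in orthonormal Hermite polynomials. Then $c_0=s_{k+1,i}$ and $\sum_{j\ge1}Ec_j^2=1-q_{k+1}$. A function with derivative $\sum d_jH_j$ has Gaussian variance $\sum d_j^2/(j+1)$. Thus
$$
V_1=\Delta\Big[q_{k+1}-q_k+\sum_{j\ge1}\frac{Ec_j^2}{j+1}\Big]
\le\Delta\Big[\frac\Delta2+\frac{q_{k+1}-q_k}2-\frac{Ec_2^2}6\Big].
$$
Here $c_2=-\sqrt2\,t\varphi(t)$ with $t=\zeta_i/\sqrt\Delta$. As $k\to\infty$, $Ec_2^2$ has a positive limit, while $q_{k+1}-q_k\to0$. We fix $k$ so large that
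$$
V:=V_1+\Delta^2/2<\Delta^2 .
$$

The centered summands of $nB$ are uniformly subexponential. Chernoff's bound with parameter $\kappa/\Delta$ gives, for small $\kappa>0$,
$$
P(B\ge Z_0+\kappa\Delta-\varepsilon'\mid\mathcal F)\le
\exp\Big\{-n\Big[\kappa^2\Big(1-\frac V{2\Delta^2}\Big)-C\kappa^3-\frac{\kappa\varepsilon'}\Delta-o_P(1)\Big]\Big\}.
$$
Choose $\kappa$ small, with $\kappa^2<c_0$, and then $\varepsilon'$ small. The rate in brackets is then strictly above $\kappa^2/2$.

The independent event $z\ge\kappa\sqrt n$ has probability $e^{-n\kappa^2/2-o(n)}$. On it, the first process in (12) exceeds $Z'$ by at least $\kappa(\Delta-2\eta)$ on every near pair. Take $\eta$ and $\varepsilon$ sufficiently small compared with $\varepsilon'$. The comparison (12) then gives
$$
P\big(\max_{\rm near}Z'\ge Z_0-\varepsilon\mid\mathcal F\big)\to0
$$
in probability. Combining this with the bound for far pairs at the same $\eta$ proves the lemma. ∎

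## Appendix C: Binary patterns

We prove Lemma 4.

**Replacement of small components.** Let $\mathcal V$ be a set of vectors with $|v|\le1$ and $\|v\|_\infty\le Cn^{-2/5}$. For any function $\psi$ on $\mathcal X$, the quantity
$$
E\max_{x\in\mathcal X,\ v\in\mathcal V}[\psi(x)+u(x)\cdot v] \tag{13}
$$
changes by $o(1)$ when signs are replaced by Gaussians, uniformly in $\psi$ and $\mathcal V$.

This is Lindeberg's method [20]. Round $v$ to a grid of mesh $n^{-2}$, leaving $e^{O(n\log n)}$ pairs. Replace $n$ times the maximum by $\beta^{-1}\log\sum e^{\beta n(\cdots)}$, with $\beta=n^{1/20}$. The error is $O(n\log n/\beta)$. Each third derivative in an entry of $X$ is $O(\beta^2n^{-6/5})$, so replacing all entries costs $O(n^{9/10})$. Both errors are $o(n)$.

**Lower bound.** In the Gaussian model, a maximizer $x$ in the definition of $M(y)$ can be selected as a function of $XX^{\mathsf T}$. By rotation invariance, $u(x)/|u(x)|$ is uniform on the sphere. Its components are therefore at most $n^{-2/5}$ with probability tending to one.

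By (13) and concentration, the binary model has, with overwhelming probability, a pair $(x,v)$ satisfying
$$
y\,m(x)+u(x)\cdot v\ge M(y)-\varepsilon/2,\qquad x\in\mathcal X,\quad |v|\le1,\quad \|v\|_\infty\le n^{-2/5}.
$$
At most $L^2n^{1/5}$ components of $u$ exceed $n^{-1/10}$. Hence $u\cdot v\le\underline\sigma+L^2n^{-3/10}$, which proves the lower bound.

**Upper bound.** The state $x=\mathbf 1$ gives $M(y)\ge y+a-o(1)$. So we need only consider states with $\overline\sigma\ge a/2$. For such a state, let $K=\{\mu:|u_\mu|>n^{-2/5}\}$. Then $|K|\le L^2n^{4/5}$ and
$$
\overline\sigma=u\cdot(v+b),\qquad v=\frac{u_{K^c}}{\overline\sigma},\qquad b=\frac{\lambda u_K}{\overline\sigma},\qquad |v|^2+\frac{|b|^2}\lambda=1 .
$$
Round $b$ towards zero on a grid of mesh $n^{-2}$. There are only $e^{o(n)}$ choices of $(K,b)$.

For each choice put $s^2=1-|b|^2/\lambda$. Maximize $y\,m+u\cdot(v+b)$ over $x\in\mathcal X$ and over $v$ supported outside $K$, with $|v|\le s$ and $\|v\|_\infty\le2n^{-2/5}/a$. By concentration and a union bound, it suffices to bound the expectation of this maximum by $M(y)+o(1)$, uniformly in $(K,b)$.

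Apply (13) to the columns outside $K$. By Jensen's inequality, replace the columns in $K$ by $\sqrt{\pi/2}$ times Gaussian columns. The expectation is then at most $EW(s)+o(1)$, where, in the Gaussian model,
$$
W(s)=\max_{x\in\mathcal X}\Big[y\,m(x)+s|u(x)|+\sqrt{\theta(1-s^2)}\ \frac{z\cdot x}n\Big]
$$
and $z\in\mathbb R^n$ is an independent standard Gaussian vector. We may project $z$ orthogonally to $\mathbf 1$ at cost $o(1)$.

Since $EW(1)=M(y)$, it remains to show that $W(s)\le M(y)+o_P(1)$ for each fixed $s$. Concentration and equicontinuity in $s$ then give the uniform bound in expectation.

Let $e=X^{\mathsf T}\mathbf 1/|X^{\mathsf T}\mathbf 1|$, and let $z_0$ be the projection of $Xe$ orthogonally to $\mathbf 1$. The vector $z_0$ is standard Gaussian on $\mathbf 1^\perp$. It is independent of $X^{\mathsf T}\mathbf 1$ and of the restriction of $X$ to $e^\perp$. The empirical version of (1) and Lemma 2 give, uniformly on $\mathcal X$ and up to $o_P(1)$,
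$$
|z_0\cdot x|/n\le w_+,\qquad u(x)\cdot e\ge am_+-w_+,\qquad |u(x)|\le a+w_+ .
$$
By (4), we can choose $\rho_0$ with
$$
\frac{\theta w_+}{a}<\rho_0<\frac{am_+-w_+}{a+w_+}.
$$
In $W(s)$ we may then write $|u|$ as the maximum of $u\cdot v$ over unit vectors with $\rho=v\cdot e\in[\rho_0,1]$. By uniform continuity, it is enough to treat each fixed $\rho$.

For fixed $\rho$, the vectors $z_0$ and $z$ enter only through $s\rho z_0+\sqrt{\theta(1-s^2)}\,z$. This vector has the same law as $(s\rho+f(s))z_0$, where
$$
f(s)=\sqrt{s^2\rho^2+\theta(1-s^2)}-s\rho .
$$
The function $f$ is nonnegative and concave, with $f(1)=0$ and $f'(1)=-\theta/\rho$. So $f(s)\le(1-s)\theta/\rho$. The maximum at fixed $\rho$ thus has the law of a variable bounded by
$$
\max_{\mathcal X}\,[y\,m+s|u|]+(1-s)\frac{\theta w_+}{\rho}+o_P(1).
$$
The first term is at most $sW(1)+(1-s)y$, which is at most $W(1)-(1-s)a+o_P(1)$. The second is at most $(1-s)a$, by the choice of $\rho_0$. Hence $W(s)\le M(y)+o_P(1)$, as required. ∎
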